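# Unknown Non-Linear Diagonals Come for Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Restricted Diagonal Property* of Dupé and Anthoine compares an operator with a diagonal one that is unknown, unbounded and indefinite. We ask how many evaluations of the operator this ignorance costs, and whether the diagonal has to be linear. We show that it may be any coordinatewise monotone expansion, even a discontinuous one. A greedy algorithm then finds sparse zeros with a constant number of evaluations per bit of accuracy. On a fixed support, and for every deviation $\alpha<1$, the complexity is $O(\frac1{1-\alpha}\log\frac1\varepsilon)$, as for a known diagonal, after a short test that finds the signs. Finally, the sum of a smooth convex function and an arbitrary separable convex function can be minimized at the optimal accelerated rate from subgradients of the sum alone. This needs no proximal operator, and the bound involves neither the dimension nor any regularity constant of the separable term.

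**Keywords:** Greedy algorithm; zero-finding; oracle complexity; composite optimization; acceleration; bisection.

## 1 Introduction

### 1.1 Motivations

Dupé and Anthoine (2017) look for sparse zeros of an operator $\mathbf T$ whose increments are close to those of a diagonal operator $\mathbf D$. The entries of $\mathbf D$ only have to satisfy $|d_i|\ge1$. Their versions of Subspace Pursuit and CoSaMP tolerate such a diagonal because they solve $\mathbf T(x)_{|\mathcal R}=0$ exactly on each candidate support $\mathcal R$. Their version of Iterative Hard Thresholding uses only evaluations of $\mathbf T$, and its guarantee requires $\mathbf D=\mathbf I$. They treat non-smooth losses through proximal operators. In each difficult case, a subroutine absorbs the difficulty.

We remove these subroutines and ask three questions.

1. How many evaluations of $\mathbf T$ does an unknown diagonal cost?
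2. Does the diagonal have to be linear, or even continuous?
3. When $\mathbf T$ is a gradient, can the accelerated proximal rate be reached without a proximal operator?

### 1.2 State-of-the-art

Greedy methods for general losses descend from CoSaMP (Needell and Tropp, 2009) and Subspace Pursuit (Dai and Milenkovic, 2009). Their usual analyses assume restricted smoothness (Bahmani et al., 2013; Axiotis and Sviridenko, 2022), which excludes a steep diagonal.

Consider next the sum of a convex function with $L$-Lipschitz gradient and a separable convex function, with a minimizer at distance $R$ from the starting point. Given the proximal operator of the second term, the rate is $LR^2/N^2$ (Beck and Teboulle, 2009; Nesterov, 2013). Given only subgradients of the sum, the general bound is $LR^2/N^2+\Lambda R/\sqrt N$, where $\Lambda$ is a Lipschitz constant of the second term (Lan, 2012). Cutting-plane methods instead pay a factor of the dimension $n$.

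Gradient sliding (Lan, 2016; Wu et al., 2026) requires separate oracles, and still calls the non-smooth one on the order of $\varepsilon^{-2}$ times. Lin and Zhang (2026) treat objectives with unknown smooth pieces, whereas ours need not have any smooth piece. For smooth problems, Kunstner et al. (2023) compete with the best diagonal preconditioner up to a factor $\sqrt{2n}$. We know of no earlier method that attains the proximal rate from subgradients of the sum.

Our basic step is a simultaneous bisection. It is related to Rprop (Riedmiller and Braun, 1993) and to non-linear Jacobi methods (Vrahatis et al., 2003). Our outer loops follow CoSaMP and the inexact proximal schemes of Monteiro and Svaiter (2013). We also borrow control variates (Johnson and Zhang, 2013) and the idea of removing a logarithmic factor with an unbiased estimate (Carmon et al., 2022).

### 1.3 Problem Formulation

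We use the following notation.

- $\mathcal H=\ell^2(\mathbb N)$, with basis $(e_i)$, and $\mathcal H_{\mathcal R}$ is the subspace of vectors supported in $\mathcal R$.
- $x_{|\mathcal R}$ is the projection of $x$ on $\mathcal H_{\mathcal R}$, and $x_{|k}$ keeps $k$ entries of $x$ of largest modulus.
- For a monotone $\phi:\mathbb R\to\mathbb R$, $\bar\phi(t)$ is the closed interval between its one-sided limits at $t$.
- $C$ denotes absolute constants, which may change from line to line.

Given $\mathbf T:\mathcal H\to\mathcal H$, we consider the two problems

$$\text{find } x \text{ such that } \mathbf T(x)=0 \text{ and } \|x\|_0\le k, \tag{P1}$$

$$\text{find } y\in\mathcal H_{\mathcal R} \text{ such that } \mathbf T(y)_{|\mathcal R}=0. \tag{P2}$$

The cost of an algorithm is its number of evaluations of $\mathbf T$.

### 1.4 Paper Organization

Section 2 describes the algorithms and Section 3 the assumption. The guarantees are stated in Section 4 and proved in Section 5, except for two lower bounds proved in Appendix A. Section 6 gives examples.

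## 2 Three Bracketing Algorithms

### 2.1 Refining a box

A *box* on $\mathcal R$ is a pair $B=(c,r)\in\mathcal H_{\mathcal R}^2$ with $r\ge0$. We identify it with the product of the intervals $[c_i-r_i,c_i+r_i]$. Its *probes* are the three points $c+jr$, $j\in\{-1,0,1\}$. For an operator $\mathbf A$, its *defect* $v\in\mathcal H_{\mathcal R}$ and its *size* $\omega$ are

$$v_i=\operatorname{dist}\big(0,\operatorname{conv}\{\mathbf A_i(c+jr):j=-1,0,1\}\big),\qquad \omega=\big(\|r\|^2+2\|v\|^2\big)^{1/2}.$$

To *refine* $B$, evaluate $\mathbf A$ at the three probes and update every $i\in\mathcal R$ as follows.

- If $v_i=0$, pick $\epsilon=\pm1$ with $\mathbf A_i(c)\mathbf A_i(c+\epsilon r)\le0$. Set $c_i'=c_i+\epsilon r_i/2$ and $r_i'=r_i/2$.
- If $v_i>0$, pick $j$ with $|\mathbf A_i(c+jr)|=v_i$. Set $c_i'=c_i+jr_i$ and $r_i'=v_i$.

Thus an interval is halved when a sign change is seen, and is otherwise moved and resized.

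**Algorithm 1 (Bracketing Pursuit).** Start from $x^0=c^0=r^0=0$ and $\mathcal T^0=\emptyset$. For $t=0,1,\dots$:

1. Let $\mathcal G^t$ be $k$ indices outside $\mathcal T^t$ at which $|\mathbf T(x^t)|$ is largest.
2. Set $\mathcal S^t=\mathcal T^t\cup\mathcal G^t$.
3. Refine the box $(c^t_{|\mathcal S^t},r^t_{|\mathcal S^t})$ on $\mathcal S^t$ fifty times for $\mathbf T$. Call the result $(c^{t+1},r^{t+1})$.
4. Let $\mathcal T^{t+1}$ be $k$ indices of $\mathcal S^t$ at which $|c^{t+1}|$ is largest.
5. Set $x^{t+1}=c^{t+1}_{|\mathcal T^{t+1}}$.

### 2.2 Proximal steps from boxes

Let $\mathbf U:\mathcal H_{\mathcal R}\to\mathcal H_{\mathcal R}$ be a rescaling of $\mathbf T$, specified in Section 4, and put $\mathbf A^p(x)=x-p+\mathbf U(x)$. A small box for $\mathbf A^p$ approximates the proximal step from $p$. Its center is a biased approximation, and the bias may accumulate. We use a random direction instead.

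**Step$(p,B)$.** For each $i$, choose a probability $\pi_i$ on $\{-1,0,1\}$ with $|\sum_j\pi_{ij}\mathbf A^p_i(c+jr)|=v_i$. Draw $J_i\sim\pi_i$ and set $X_i=c_i+J_ir_i$. Return $g$, where

$$g_i=\mathbf U_i(X)-\mathbf U_i(c+J_ir)+\sum_j\pi_{ij}\mathbf U_i(c+jr).$$

Here $c+J_ir$ is one of the three probes, so the step costs four evaluations.

**Algorithm 2 (Bracketing Proximal Point).** Start from $p_0=0$ and $B=(0,0)$. For $t=0,1,\dots$, refine $B$ fifty times for $\mathbf A^{p_t}$ and set $p_{t+1}=p_t-\mathrm{Step}(p_t,B)$.

**Algorithm 3 (Accelerated Bracketing).** The inputs are a point $x_0$, a box $B$, and integers $M\geq 1$ and $N\ge2$. Set $z_0=c_0=x_0$. For $t=1,\dots,N$:

1. Set $p_t=c_{t-1}+\frac2{t+1}(z_{t-1}-c_{t-1})$.
2. If $t\ge2$, set $B=(p_t,\rho)$ with $\rho_i=\min\big(|\mathbf U_i(p_t)|,\ |p_{t,i}-c_{t-1,i}|+r_{t-1,i}\big)$.
3. Refine $B$ for $\mathbf A^{p_t}$, $M$ times if $1<t<N$ and $MN$ times otherwise. Call the result $B_t=(c_t,r_t)$.
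4. Set $g_t=\mathrm{Step}(p_t,B_t)$ and $z_t=z_{t-1}-\frac t2g_t$.

The output $\hat x$ is the projection of $x_0$ on $B_N$.

## 3 The Non-Linear Restricted Diagonal Property

Let $\mathcal N_1$ be the set of maps $\Phi(x)=(\phi_i(x_i))_i$ for which there are signs $\sigma_i=\pm1$ such that

$$\sigma_i\big(\phi_i(b)-\phi_i(a)\big)\ge b-a\qquad\text{for all } a<b.$$

**Definition 1.** $\mathbf T$ has the *Non-Linear Restricted Diagonal Property* (NRDP) of order $s$ with constant $\alpha$ if, for every $\mathcal S$ with $|\mathcal S|\le s$, there is $\Phi\in\mathcal N_1$ such that $F=\mathbf T-\Phi$ satisfies

$$\|(F(x)-F(y))_{|s}\|\le\alpha\|x-y\|\qquad\text{for all }x,y\in\mathcal H_{\mathcal S}.$$

The property of Dupé and Anthoine implies the NRDP with the same order and constant. It asks in addition that $\Phi$ be linear and that the full norm of the increment be bounded.

**Definition 2.** $\mathbf A$ is *$\alpha$-diagonal on $\mathcal R$* if, for some $\Phi\in\mathcal N_1$, the map $F=(\mathbf A-\Phi)_{|\mathcal R}$ is $\alpha$-Lipschitz from $\mathcal H_{\mathcal R}$ to itself.

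Under the NRDP, $\mathbf T$ is $\alpha$-diagonal on every set of at most $s$ indices.

**Remark 3.** Since $\phi_i$ may jump, we read (P2) as $-F_i(y)\in\bar\phi_i(y_i)$ for $i\in\mathcal R$. For $\alpha<1$ it has exactly one solution. Indeed, $\bar\phi_i^{-1}$ is single-valued and $1$-Lipschitz on $\mathbb R$. The map $x\mapsto(\bar\phi_i^{-1}(-F_i(x)))_{i\in\mathcal R}$ moves $x_i$ by at most $|\mathbf T_i(x)|$, and is an $\alpha$-contraction of $\mathcal H_{\mathcal R}$. Iterating this map is what one would do if $\Phi$ were known.

## 4 Theoretical Guarantees

### 4.1 Error bounds

**Theorem 4.** *Let $\mathbf T$ have the NRDP of order $3k$ with $\alpha\le1/5$, and let $x^\star$ be any $k$-sparse vector. After $151N$ evaluations, Algorithm 1 satisfies*

$$\|x^N-x^\star\|\le2^{-N}\big(\|x^\star\|+\|\mathbf T(0)_{|k}\|\big)+7\|\mathbf T(x^\star)_{|2k}\|.$$

Theorem 11 of Dupé and Anthoine (2017) requires a linear diagonal, $\alpha$ below about $0.14$, and two exact solutions of (P2) per iteration. On the other hand, their algorithm does not need to know the scale of $\mathbf T$, and their bound does not contain $\mathbf T(0)$. Proposition 7 shows that this term cannot be dropped here.

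**Theorem 5.** *Let $\mathbf T$ be $\alpha$-diagonal on a finite or infinite set $\mathcal R$, with $\alpha<1$, and let $y$ solve (P2).*

1. *With $\mathbf U_i=\sigma_i\mathbf T_i/10$, Algorithm 2 satisfies, after $154N$ evaluations,*
$$\mathbb E\|p_N-y\|^2\le\Big(1+\frac{1-\alpha^2}{20}\Big)^{-N}\big(\|y\|^2+\|\mathbf T(0)_{|\mathcal R}\|^2\big).$$
2. *If $|\mathcal R|=n$, all the signs $\sigma_i$ can be found with probability at least $1-\delta$ from $\frac C{1-\alpha}\log\frac{2n}\delta$ evaluations.*

For $\alpha\ge1/2$ and $\varepsilon\to0$, the resulting count $O(\frac1{1-\alpha}\log\frac1\varepsilon)$ has the same order as that of Remark 3. No deterministic method improves this order, even when $\Phi=\mathbf I$ (Park and Ryu, 2022).

Gradients allow acceleration.

**Theorem 6.** *Let $f(x)=f_0(x)+\sum_{i=1}^n\chi_i(x_i)$ on $\mathbb R^n$. Assume that $f_0$ is convex with $L$-Lipschitz gradient, that each $\chi_i:\mathbb R\to\mathbb R$ is convex, and that the set $Y$ of minimizers is non-empty. Put $R=\operatorname{dist}(0,Y)$. Let $\mathbf T(x)$ be the vector of right partial derivatives of $f$ at $x$, and let $\mathbf U=\mathbf T/(5L)$. There is an absolute constant $M$ for which the following holds.*

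1. *Started from $x_0=0$ and $B=(0,0)$, Algorithm 3 makes at most $CN$ evaluations, and*
$$\mathbb Ef(\hat x)-\min f\le C\,\frac{LR^2}{N^2}+2^{-N}\,\frac{\|\mathbf T(0)\|^2}L.$$
2. *Assume also that $f-\min f\ge\frac\mu2\operatorname{dist}(\cdot,Y)^2$ with $\mu>0$. Take $N=\lceil C\sqrt{1+L/\mu}\rceil$, and start each new run from the $c_N$ and $B_N$ of the previous one. After $K$ runs,*
$$\mathbb E\operatorname{dist}(c_N,Y)^2\le2^{-K}\big(R^2+\|\mathbf T(0)\|^2/L^2\big).$$

The algorithm never sees the decomposition of $f$. The order $LR^2/N^2$ is optimal already for $\chi_i=0$; see Nemirovski and Yudin (1983), and Woodworth and Srebro (2016) for randomized methods.

### 4.2 Two limits

The last result shows that some dependence on $\mathbf T(0)$ is needed, and that the phenomenon fails for diagonal blocks of size two.

**Proposition 7.** *Fix $N$.*

1. *For $k$ large enough, no algorithm making $N$ evaluations guarantees $\|\hat x-x^\star\|\le\|x^\star\|/6$ for all $\mathbf T\in\mathcal N_1$ with a $k$-sparse zero $x^\star$.*
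2. *For every deterministic algorithm making $N$ evaluations, there are a $1$-strongly convex $f:\mathbb R^2\to\mathbb R$ and a selection $\mathbf T$ of $\partial f$ with $\|\mathbf T(0)\|=1$, such that the output is at distance at least $1/8$ from the minimizer.*

## 5 Proof

### 5.1 Three lemmas on boxes

**Lemma 8 (Contraction).** *If $\mathbf A$ is $\frac15$-diagonal on $\mathcal R$, one refinement multiplies the size of a box on $\mathcal R$ by at most $0.9$.*

*Proof.* Let $\nu_i=\max|F_i(c'+\epsilon r')-F_i(c+jr)|$, the maximum being over $\epsilon=\pm1$ and $j\in\{-1,0,1\}$. We claim that $v_i'\le\nu_i$.

If $v_i=0$, the new endpoints in coordinate $i$ are those of two old probes at which $\mathbf A_i$ has weakly opposite signs. If $v_i>0$ and $j$ is the selected probe, then $|\phi_i(c_i')+F_i(c+jr)|=v_i$. Since $\Phi\in\mathcal N_1$, the two numbers $\phi_i(c_i'\pm v_i)+F_i(c+jr)$ then have weakly opposite signs. In both cases the values $\mathbf A_i(c'\pm r')$ lie within $\nu_i$ of two numbers of weakly opposite signs, which proves the claim.

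Bounding the maximum by a sum of six squares gives

$$\|v'\|^2\le\tfrac1{25}\big(6\|c'-c\|^2+6\|r'\|^2+4\|r\|^2\big).$$

Insert this in $\omega'^2=\|r'\|^2+2\|v'\|^2$. A coordinate with $v_i=0$ contributes $(\frac14+\frac{14}{25})r_i^2=0.81r_i^2$. Any other coordinate contributes at most

$$v_i^2+\tfrac2{25}(10r_i^2+6v_i^2)\le0.81(r_i^2+2v_i^2).\qquad\square$$

**Lemma 9 (Localization).** *Let $\mathbf A$ be $\frac15$-diagonal on $\mathcal S\supseteq\mathcal R$. For every box on $\mathcal R$ and every $y\in\mathcal H_{\mathcal S}$,*

$$\|(c-y)_{|\mathcal R}\|\le\tfrac15\|c-y\|+\|\mathbf A(y)_{|\mathcal R}\|+\tfrac32\omega.$$

*Proof.* Let $i\in\mathcal R$ with $|c_i-y_i|>r_i$. The three numbers $\phi_i(c_i+jr_i)-\phi_i(y_i)$ have the same sign and modulus at least $|c_i-y_i|-r_i$. Average them with the weights that attain $v_i$, and write $\Phi=\mathbf A-F$. This gives

$$|c_i-y_i|\le r_i+v_i+|\mathbf A_i(y)|+|F_i(c)-F_i(y)|+\max_j|F_i(c+jr)-F_i(c)|.$$

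The inequality is trivial for the other $i\in\mathcal R$. Take norms and use $(1+\frac{\sqrt2}5)\|r\|+\|v\|\le\frac32\omega$. $\square$

In the next lemma we assume that

$$\mathbf U=\Psi+G,\qquad \Psi(x)=(\psi_i(x_i))_i\ \text{ with each }\psi_i\text{ non-decreasing},\qquad G\ \ \tfrac15\text{-Lipschitz}. \tag{1}$$

Then $\mathbf A^p$ is $\frac15$-diagonal, so Lemma 8 applies to it. Moreover, replacing $p$ by $p'$ changes the size of a box by at most $\sqrt2\|p'-p\|$.

**Lemma 10 (Random step).** *Assume (1). Let $B$ have size $\omega$ for $\mathbf A^p$, and let $g=\mathrm{Step}(p,B)$. There are a non-random vector $\zeta$ and a non-random point $\tilde x\in B$ such that*

$$\zeta_i\in\bar\psi_i(\tilde x_i),\qquad\psi_i(c_i-r_i)\le\zeta_i\le\psi_i(c_i+r_i),\qquad\mathbb Eg=\zeta+\mathbb EG(X).$$

*Moreover, for every outcome, $\|g-\mathbb Eg\|\le\omega$ and $\|z-p+g\|\le3\omega$ for all $z\in B$.*

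*Proof.* The last two terms of $g_i$ cancel in expectation, so $\mathbb Eg=\mathbb E\mathbf U(X)$. Take $\zeta_i=\mathbb E\psi_i(X_i)$. Monotonicity gives the bounds on $\zeta_i$ and the existence of $\tilde x_i$.

The points $X$ and $c+J_ir$ have the same $i$-th coordinate. Hence the random part of $g_i$ equals $\eta_i=G_i(X)-G_i(c+J_ir)$, in which $\psi_i$ does not appear. We have

$$\|\eta\|^2\le\sum_j\|G(X)-G(c+jr)\|^2\le\tfrac1{25}\big(3\|X-c\|^2+2\|r\|^2\big)\le\tfrac15\|r\|^2.$$

This bounds $\|g-\mathbb Eg\|$. Finally, $(\mathbb EX-p+g)_i=\eta_i\pm v_i$, so that

$$\|z-p+g\|\le(2+5^{-1/2})\|r\|+\|v\|\le3\omega.\qquad\square$$

### 5.2 Proof of Theorem 4

Put $\xi=\|\mathbf T(x^\star)_{|2k}\|$. Let $\bar\omega_t$ and $\omega_{t+1}$ be the sizes before and after Step 3 of iteration $t$. Since $0.9^{50}<1/192$, Lemma 8 gives $\omega_{t+1}\le\bar\omega_t/192$. Define

$$a_t=\|x^\star_{|(\mathcal S^t)^c}\|,\qquad b_t=\|(c^{t+1}-x^\star)_{|\mathcal S^t}\|,\qquad d_{t+1}=\sqrt{a_t^2+4b_t^2},\qquad d_0=\|x^\star\|.$$

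As $x^{t+1}$ is a best $k$-sparse approximation of $c^{t+1}$, we have $\|c^{t+1}-x^{t+1}\|\le b_t$. Therefore $\|c^t-x^t\|\le d_t/2$ and $\|x^t-x^\star\|\le d_t$ for all $t$.

**Choice of the support (Steps 1 and 2).** Take $\Phi$ and $F$ for the set $\mathcal T^t\cup\operatorname{supp}(x^\star)$, and write

$$\mathbf T(x^t)=w+\Phi(x^t)-\Phi(x^\star),\qquad w=\mathbf T(x^\star)+F(x^t)-F(x^\star).$$

Then $\|w_{|2k}\|\le\xi+d_t/5$. Let $\mathcal M=\operatorname{supp}(x^\star)\setminus\mathcal S^t$ and $\mathcal W=\mathcal G^t\setminus\operatorname{supp}(x^\star)$. Since $|\mathcal W|\ge|\mathcal M|$, the greedy choice gives $\|\mathbf T(x^t)_{|\mathcal M}\|\le\|\mathbf T(x^t)_{|\mathcal W}\|=\|w_{|\mathcal W}\|$. Hence

$$a_t\le\|(\Phi(x^t)-\Phi(x^\star))_{|\mathcal M}\|\le\|w_{|\mathcal W}\|+\|w_{|\mathcal M}\|\le\sqrt2\,(\xi+d_t/5). \tag{2}$$

Likewise, if $\mathcal C\cap\mathcal S^t=\emptyset$ and $|\mathcal C|\le k$, then

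$$\|\mathbf T(x^t)_{|\mathcal C}\|\le\big(\|w_{|\mathcal W}\|^2+\|w_{|\mathcal C\setminus\mathcal M}\|^2\big)^{1/2}\le\xi+d_t/5. \tag{3}$$

**Refinement and pruning (Steps 3 to 5).** Lemma 9 gives $b_t\le\frac14a_t+\frac54\xi+\frac{15}8\omega_{t+1}$. Together with (2),

$$d_{t+1}\le\tfrac{\sqrt5}2a_t+\tfrac52\xi+\tfrac{15}4\omega_{t+1}\le\tfrac13d_t+4.1\,\xi+4\omega_{t+1}. \tag{4}$$

**Size of the inherited box.** Let $t\ge1$, let $(\bar c,\bar r)=(c^t_{|\mathcal S^t},r^t_{|\mathcal S^t})$, and take $F$ for the set $\mathcal S^{t-1}$.

On $\mathcal S^t\cap\mathcal S^{t-1}$ the coordinates of the probes are unchanged. The defects there change only through $F$, by a vector of norm at most

$$\tfrac15\big(3\|\bar c-c^t\|^2+2\|\bar r-r^t\|^2\big)^{1/2}\le\tfrac{\sqrt3}{10}d_t+\tfrac{\sqrt2}5\omega_t.$$

On $\mathcal C=\mathcal S^t\setminus\mathcal S^{t-1}$, both $\bar c$ and $x^{t-1}$ vanish. By (3) at time $t-1$, the defects there have norm at most

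$$\|\mathbf T(\bar c)_{|\mathcal C}\|\le\|\mathbf T(x^{t-1})_{|\mathcal C}\|+\tfrac15\|\bar c-x^{t-1}\|\le\xi+\tfrac25d_{t-1}+\tfrac3{10}d_t.$$

Adding $\sqrt2$ times these two bounds to $\omega_t$ yields

$$\bar\omega_t\le\tfrac32(\omega_t+\xi)+d_t+d_{t-1}. \tag{5}$$

**Recursion.** Put $\kappa_t=2^{-t}(\|x^\star\|+\|\mathbf T(0)_{|k}\|)$. We prove by induction that $d_t\le\kappa_t+7\xi$ for $t\geq 0$, and that $\omega_t\le(\kappa_t+\xi)/12$ for $t\ge1$.

The claim on $d_0$ is clear, and $\bar\omega_0=\sqrt2\|\mathbf T(0)_{|k}\|\le16\kappa_1$. For $t\ge1$, (5) and the induction hypothesis give

$$\bar\omega_t\le\tfrac{25}8\kappa_t+\tfrac{125}8\xi\le16(\kappa_{t+1}+\xi).$$

In both cases $\omega_{t+1}\le(\kappa_{t+1}+\xi)/12$. Then (4) gives $d_{t+1}\le\kappa_{t+1}+7\xi$. $\square$

### 5.3 Proof of Theorem 5

Put $\beta=1-\alpha^2$.

**Convergence.** Assumption (1) holds with $\psi_i(t)=(\sigma_i\phi_i(t)-t)/10$ and $G_i(x)=(x_i+\sigma_iF_i(x))/10$, and we have $-G_i(y)\in\bar\psi_i(y_i)$. Consider one step $p'=p-g$, conditionally on the past, and let $\omega$ be the size of the refined box.

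Let $\Delta=G(X)-G(y)$. Squaring $\|10\Delta-(X-y)\|\le\alpha\|X-y\|$ gives

$$\langle\Delta,X-y\rangle\ge5\|\Delta\|^2+\tfrac\beta{20}\|X-y\|^2.$$

Monotonicity gives $\langle\zeta+G(y),\tilde x-y\rangle\ge0$. Since $\|X-\tilde x\|\le2\omega$, we obtain

$$\langle\mathbb Eg,\tilde x-y\rangle\ge\mathbb E\langle\Delta,\tilde x-y\rangle\ge\tfrac\beta{20}\mathbb E\|X-y\|^2-\tfrac15\omega^2.$$

By Lemma 10, $p'$ is within $3\omega$ of both $\tilde x$ and $X$. Thus $\|X-y\|^2\ge\frac12\|p'-y\|^2-9\omega^2$, and

$$\begin{aligned}\|p'-y\|^2&=\|p-y\|^2-\|g\|^2-2\langle g,p'-y\rangle\\&\le\|p-y\|^2-\tfrac12\|g\|^2+18\omega^2-2\langle g,\tilde x-y\rangle.\end{aligned}$$

Combining these inequalities,

$$(1+\tfrac\beta{20})\,\mathbb E\|p'-y\|^2+\tfrac12\mathbb E\|g\|^2\le\|p-y\|^2+20\omega^2.$$

The next refined box has size $\omega'\le(\omega+\sqrt2\|g\|)/192$. So each step divides the expectation of $\|p-y\|^2+21\omega^2$ by at least $1+\beta/20$. Initially, $21\omega^2\le\|\mathbf T(0)_{|\mathcal R}\|^2$.

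**Finding the signs.** Let $\Gamma,\Gamma'$ be independent standard Gaussian vectors in $\mathcal H_{\mathcal R}$, and put

$$Z_i=\Gamma_i\operatorname{sign}\big(\mathbf T_i(\Gamma)-\mathbf T_i(\Gamma')\big).$$

We claim that $\sigma_i\mathbb EZ_i\ge\sqrt{\beta/\pi}$. By symmetry, assume $\sigma_i=1$.

If $t>0$ and $\|d-te_i\|<t\sqrt\beta$, then $2td_i>\|d\|^2+\alpha^2t^2\ge2\alpha t\|d\|$. Hence $\mathbf T_i(x+d)-\mathbf T_i(x)\ge d_i-\alpha\|d\|>0$ for all $x$. It follows that, for a level set $E=\{\mathbf T_i>\tau\}$, the set $E-te_i$ contains the open $t\sqrt\beta$-neighborhood of $E$.

Let $\mathsf N$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that the $\ell$-neighborhood of a set of measure $\mathsf N(a)$ has measure at least $\mathsf N(a+\ell)$. So if $\mathbb P(\Gamma\in E)=\mathsf N(a)$, then

$$\mathbb P(\Gamma+te_i\in E)\ge\mathsf N(a+t\sqrt\beta).$$

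Differentiating at $t=0$ gives $\mathbb E[\Gamma_i\mathbf 1_E(\Gamma)]\ge\sqrt\beta\,\mathsf N'(a)$.

Now take $\tau=\mathbf T_i(\Gamma')$. Its law has no atom, because $\mathbf T_i$ is strictly increasing in $x_i$. Hence $\mathsf N(a)$ is uniform, $a$ is standard normal, and

$$\mathbb EZ_i\ge2\sqrt\beta\int\mathsf N'(a)^2\,da=\sqrt{\beta/\pi}.$$

As $|Z_i|\le|\Gamma_i|$, the variable $Z_i$ is sub-Gaussian with an absolute constant. The sum of $m$ independent copies therefore has the wrong sign with probability at most $2e^{-m\beta/C}$. The same $2m$ evaluations serve all coordinates, and a union bound concludes. $\square$

### 5.4 Proof of Theorem 6

Divide $f$ by $5L$, so that $L=1/5$ and $\mathbf U=\mathbf T$. Assumption (1) holds with $G=\nabla f_0$ and $\bar\psi_i=\partial\chi_i$. Let $\theta=0.9^M\le1/2$. The constants $C$ below do not depend on $M$.

Index the objects of Lemma 10 by $t$. Let $\bar\omega_t$ and $\omega_t$ be the sizes before and after the refinements of iteration $t$. Let $y$ be the point of $Y$ nearest to $x_0$, and set

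$$\lambda_t=\tfrac{t(t+1)}4,\qquad\delta_t=f(\tilde x_t)-f(y),\qquad\gamma_t=\|G(\tilde x_{t-1})-G(X_t)\|,$$

$$s_t^2=\|g_t\|^2+\gamma_t^2+\omega_t^2,\qquad S^2=\sum_{t=1}^N\lambda_ts_t^2,$$

with $\gamma_1=\omega_0=0$. The algorithm has finitely many outcomes, so all expectations are finite. We write $\mathbb E_t$ for the expectation over the draw of iteration $t$.

**Energy estimate.** We use two standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5):

$$f_0(z)\ge f_0(X)+\langle G(X),z-X\rangle+\tfrac52\|G(z)-G(X)\|^2,$$

$$f_0(\tilde x)\le f_0(X)+\langle G(X),\tilde x-X\rangle+\tfrac1{10}\|\tilde x-X\|^2.$$

With $\zeta_{t,i}\in\partial\chi_i(\tilde x_{t,i})$, they give, for every fixed $z$,

$$f(\tilde x_t)-f(z)\le\langle\mathbb E_tg_t,\tilde x_t-z\rangle-\tfrac52\mathbb E_t\|G(z)-G(X_t)\|^2+\tfrac25\omega_t^2. \tag{6}$$

The point $\tilde x_t$ is unknown to the algorithm and serves only in the analysis.

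Add $\lambda_{t-1}$ times (6) for $z=\tilde x_{t-1}$ to $t/2$ times (6) for $z=y$. The left side becomes $\lambda_t\delta_t-\lambda_{t-1}\delta_{t-1}$. Since $\lambda_tp_t=\lambda_{t-1}c_{t-1}+\frac t2z_{t-1}$, the vector paired with $\mathbb E_tg_t$ is

$$\lambda_t(\tilde x_t-p_t)+\lambda_{t-1}(c_{t-1}-\tilde x_{t-1})+\tfrac t2(z_{t-1}-y).$$

It does not depend on the current draw. By Lemma 10 and $t^2/4\le\lambda_t$, its scalar product with $g_t$ is at most

$$\lambda_t\big(-\tfrac12\|g_t\|^2+(3\omega_t+\omega_{t-1})\|g_t\|\big)+\tfrac12\|z_{t-1}-y\|^2-\tfrac12\|z_t-y\|^2.$$

Apply Young's inequality, use $\lambda_t\le3\lambda_{t-1}$ for $t\ge2$, and sum over $t$:

$$\lambda_N\mathbb E\delta_N+\tfrac14\mathbb ES^2\le\tfrac12\|x_0-y\|^2+C\,\mathbb E\sum_t\lambda_t\omega_t^2. \tag{7}$$

**Size of the initial boxes.** We must absorb the last sum in $S^2$. Put $u_t=p_t-c_t$ and $m_t=p_t-c_{t-1}$. The radius $\rho$ is bounded by the momentum $m_t$ up to $r_{t-1}$, but the momentum can be much larger than $s_t$. We will instead charge $\rho$ to iterations $t-1$, $t$ and $t+1$. The estimates in this step hold for every outcome.

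By Lemma 10, all of $B_t$ lies within $Cs_t$ of $p_t$, and $\|\mathbb E_tg_t\|\le Cs_t$. Hence

$$\|u_t\|+\|\zeta_t+G(p_t)\|\le Cs_t,\qquad\|G(p_t)-G(p_{t-1})\|\le C(s_t+s_{t-1}),$$

where the second bound uses $\gamma_t\le s_t$. The vectors $q_t^\pm=\zeta_{t\pm1}+G(p_t)$ therefore satisfy

$$\|q_t^\pm\|\le C(s_t+s_{t\pm1}). \tag{8}$$

Fix $t\ge2$, and let $\nu_i=\max_\pm|G_i(p_t\pm\rho)-G_i(p_t)|$, so that $\|\nu\|\le\|\rho\|$. We have

$$\pm\mathbf A_i^{p_t}(p_t\pm\rho)\ge-|q^-_{t,i}|-\nu_i.$$

If $\rho_i=|\mathbf U_i(p_t)|$, this follows from the monotonicity of $\psi_i$. Otherwise the new interval contains the $i$-th interval of $B_{t-1}$, and it follows from $\psi_i(p_{t,i}-\rho_i)\le\zeta_{t-1,i}\le\psi_i(p_{t,i}+\rho_i)$. So the defect in coordinate $i$ is at most $|q_{t,i}^-|+\nu_i$, and

$$\bar\omega_t\le C(\|\rho\|+\|q_t^-\|). \tag{9}$$

The update rules give

$$m_{t+1}=\frac{(t-1)m_t-tg_t+2u_t}{t+2},\qquad c_{t+1}-p_t=\frac{t-1}{t+2}\,m_t-\frac t{t+2}(g_t+u_t)-u_{t+1}. \tag{10}$$

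Let $2\le t<N$, so that $\frac{t-1}{t+2}\ge\frac14$. Put

$$h_i=|g_{t,i}|+|u_{t,i}|+|u_{t+1,i}|+r_{t-1,i}+r_{t+1,i}.$$

There are two cases.

- If $|m_{t,i}|\le4h_i$, then $\rho_i\le5h_i$.
- If $|m_{t,i}|>4h_i$, then by (10) the $i$-th intervals of $B_{t-1}$ and $B_{t+1}$ lie strictly on opposite sides of $p_{t,i}$. So $\psi_i(p_{t,i})$ lies between $\zeta_{t-1,i}$ and $\zeta_{t+1,i}$, and $\rho_i\le|\mathbf U_i(p_t)|\le|q^-_{t,i}|+|q^+_{t,i}|$.

With (8) and (9), we conclude that

$$\bar\omega_t\le C(s_{t-1}+s_t+s_{t+1})\qquad(2\le t<N). \tag{11}$$

For the last iteration a crude bound is enough. Since $m_1=0$ and $\sum_t1/\lambda_t\le4$, (10) gives $\|m_t\|\le C\sum_js_j\le CS$ for all $t\le N$. Hence $\bar\omega_N\le CS$, by (8) and (9).

**Absorption.** By Lemma 8, $\omega_t\le\theta\bar\omega_t$ for $1<t<N$, and $\omega_t\le\theta^N\bar\omega_t$ for $t\in\{1,N\}$. Using (11) and $N^2\theta^{2N}\le C\theta^2$,

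$$\sum_t\lambda_t\omega_t^2\le\theta^{2N}\bar\omega_1^2+C\theta^2S^2.$$

When $M$ is a large enough absolute constant, (7) therefore yields

$$N^2\,\mathbb E\delta_N+\mathbb ES^2\le C\big(\operatorname{dist}(x_0,Y)^2+\theta^{2N}\bar\omega_1^2\big). \tag{12}$$

**Error bounds.** For the first statement, $x_0=0$ and $\bar\omega_1=\sqrt2\|\mathbf U(0)\|$. Since $\hat x$ is the projection of $0$ on $B_N$, the inequality $\hat x_i>\tilde x_{N,i}$ forces $\hat x_i\le0$, and $\hat x_i<\tilde x_{N,i}$ forces $\hat x_i\ge0$. Hence $\langle\Psi(\hat x)-\Psi(0),\hat x-\tilde x_N\rangle\le0$. By convexity,

$$f(\hat x)-f(\tilde x_N)\le\langle\mathbf U(0)+G(\hat x)-G(0),\hat x-\tilde x_N\rangle\le2\omega_N\big(\|\mathbf U(0)\|+\|\hat x\|\big).$$

From $c_t-c_{t-1}=m_t-u_t$ we get $\|\hat x\|\le CNS$, and we know that $\omega_N\le C\theta^NS$. The right side is thus at most $C\theta^N(\|\mathbf U(0)\|^2+NS^2)$. By (12),

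$$\mathbb Ef(\hat x)-\min f\le CR^2/N^2+C\theta^N\|\mathbf U(0)\|^2.$$

Undoing the normalization, and enlarging $M$ if necessary, gives the first statement.

For the second, the next run starts with a box of size $\bar\omega_1'\le\omega_N+\sqrt2\|u_N\|\le CS/N$. The ratio $L/\mu$ is unchanged by the normalization, and quadratic growth at $\tilde x_N$ gives $\operatorname{dist}(c_N,Y)^2\le2\omega_N^2+20(L/\mu)\delta_N$. By (12),

$$\mathbb E\big[\operatorname{dist}(c_N,Y)^2+\bar\omega_1'^2\big]\le\frac{C(1+L/\mu)}{N^2}\big(\operatorname{dist}(x_0,Y)^2+\bar\omega_1^2\big).$$

The chosen $N$ makes the factor at most $1/2$, and induction on the runs concludes. $\square$

## 6 Examples

### 6.1 Compressed sensing with a hidden separable term

Let the matrix $H$ have restricted isometry constant at most $1/5$ at order $6k$, and let

$$\mathbf T_i(x)=\sigma_i\big[(H^\top(Hx-b))_i+\psi_i(x_i)\big],$$

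with unknown signs $\sigma_i$ and unknown non-decreasing functions $\psi_i$. The NRDP of order $3k$ holds with $\phi_i(t)=\sigma_i(t+\psi_i(t))$, so Theorem 4 applies. For $\psi_i(t)=t^{1/3}$, both restricted smoothness and the original Restricted Diagonal Property fail for every finite constant.

### 6.2 The Poisson likelihood

Take $\chi_i(t)=t-b_i\log t$ for $t\ge\tau$, where $b_i\ge0$ and $0<\tau<1$. Extend it convexly to the left of $\tau$, as steeply as desired, and let $f_0$ be a smooth convex regularizer. After translating the starting point to $(1,\dots,1)$, Theorem 6 applies whenever a minimizer exists. Its bound contains neither the curvature $b_i/\tau^2$ nor the slope of the extension, and no Moreau–Yosida regularization is needed.

## 7 Conclusion

An unknown non-linear diagonal can be handled with evaluations of the operator alone, and three evaluations suffice to refine all its coordinates at once. This makes the greedy approach of Dupé and Anthoine explicit on a larger class of operators. It also shows that separable convex terms preserve the optimal accelerated rate in the black-box model.

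The constants are not optimized, and we make no claim about practical speed. We do not know whether Theorems 5 and 6 hold for deterministic algorithms at the same cost, or whether the term $\log n$ spent on the signs is necessary when $\alpha$ is close to one.

## A Lower bounds

*Proof of Proposition 7.*

**1.** Let $m=2\cdot3^N$ and $k\ge4^m$. Draw $x^\star_1,\dots,x^\star_k$ independently. Each equals $2^{-j}$ with probability $4^j/(km)$ for $1\le j\le m$, and equals $0$ otherwise. Then $\mathbb E\|x^\star\|^2=1$.

For $i\le k$, set $\mathbf T_i(x)=x_i+\operatorname{sign}(x_i-x_i^\star)$ if $x_i\ne x_i^\star$, and $\mathbf T_i(x)=0$ otherwise. For $i>k$, set $\mathbf T_i(x)=x_i$. Then $\mathbf T\in\mathcal N_1$ and $\mathbf T(x^\star)=0$.

Fix $i\le k$, the other coordinates of $x^\star$, and the coins of the algorithm. Each evaluation then has three possible answers, so $\hat x_i$ takes at most $3^N$ values. Each of these is within $2^{-j}/4$ of $2^{-j}$ for at most one $j$. Hence

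$$\mathbb E\|\hat x-x^\star\|^2\ge\tfrac1{16}\big(1-3^N/m\big)=\tfrac1{32}>\tfrac1{36}\,\mathbb E\|x^\star\|^2.$$

**2.** We use a resisting oracle, in the manner of Nemirovski and Yudin (1983). Let $\vartheta_0=0$. At the $t$-th query $x$, choose $\vartheta_t=\vartheta_{t-1}\pm3\cdot4^{-t}$ so as to maximize $|x_2-\vartheta_tx_1|$, and define

$$\ell_t(z)=|z_2-\vartheta_tz_1|-4^{-t}z_1.$$

Then $|\vartheta_t|\le1$ and $|\ell_t(z)|\le3\|z\|$ for all $z$. At the query,

$$\ell_t(x)\ge|x_2-\vartheta_{t-1}x_1|+2\cdot4^{-t}|x_1|\ge4^{-t}\|x\|.$$

With $P=4^{N+1}$ and $Q=\max_{1\le t\le N}P^{N+1-t}\ell_t$, consider

$$f^0(z)=\tfrac12\|z\|^2+\max(Q(z),-z_1,0),\qquad f^1(z)=\tfrac12\|z\|^2+\max(Q(z),-z_1).$$

At a non-zero $t$-th query, the $t$-th term of $Q$ strictly exceeds $|x_1|$ and all later terms. A common subgradient of $f^0$ and $f^1$ is thus already determined, and the oracle returns it. At $0$ the oracle returns the common subgradient $-e_1$.

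The function $f^0$ is minimized at $0$. At $w=(1,\vartheta_N)$ we have $\ell_t(w)\le-4^{-N}$ for all $t$, so $f^1(w/2)\le-1/4$. Since $f^1(z)\ge-\|z\|$, the minimizer of $f^1$ has norm at least $1/4$. The output is the same for both functions, so it is at distance at least $1/8$ from one of the two minimizers. $\square$
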